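# Aposteriorical Clusterability Criteria for $k$-Means and $k$-Means++: The Exact Gap, and Clustering without Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Kłopotek showed that clusters of radius $r$ separated by wide gaps, of order $k^2r$ for $k$ equal clusters, minimise the $k$-means cost, and that $k$-means++ decides with high probability whether such clusters exist.

We give a verifiable criterion that needs no gap between the clusters and whose constants do not depend on $k$ or on the dimension. A partition meeting it is the unique global minimum. A deterministic polynomial-time algorithm either finds such a partition or proves that none exists. The criterion covers data on which the Peng–Wei semidefinite relaxation is not tight.

We also settle the case of clusters enclosed in balls of radius $r$, with cardinality ratio $\rho$. The threshold distance between centres that forces optimality for every $k$ is exactly
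$$r\max\Big\{2+\sqrt\rho+1/\sqrt\rho,\ \sqrt2\big(1+\sqrt{1+\rho}\big)\Big\}.$$
At gap $r\sqrt{2\rho k\ln k/\theta}$, the worst-case probability that one run of $k$-means++ finds the clusters tends to $e^{-\theta}$.

## 1 Introduction

Most notions of clusterability refer to the optimal clustering, which is NP-hard to compute. They therefore cannot readily be checked on a given data set, as Ben-David [2] pointed out. Kłopotek [1] proposed to check clusterability after clustering. His criterion requires the gaps between the balls enclosing the clusters to be at least
$$kr\sqrt{\frac{n(n+n_p+n_q)}{n_pn_q}}\qquad\text{for all }p\ne q. \tag{1}$$
Here $r$ is the largest radius, $n_p$ is the size of cluster $p$, and $n$ is the number of points.

Such a partition is optimal. The main theorem of [1] says that $k$-means++ finds it with high probability, so that failure to find one is evidence against its existence. A second version imposes a similar gap between cluster cores and a smaller gap between whole clusters. Two questions are left open in [1]: what the tight gap is, and how the algorithms behave when the gap is reduced.

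We answer the first question for balls of a common radius and the second for $k$-means++. We then remove the gap between the clusters. The contributions are:

- A criterion that allows a constant fraction of every cluster to fill the space between the cores. It implies unique global optimality (Theorem 5) and is decidable deterministically in polynomial time (Theorem 6). Neither of its two inequalities can be relaxed by more than a constant factor (Section 8).
- The exact $k$-independent threshold for clusters in balls, for every cardinality ratio (Theorems 1 and 2). For equal clusters the threshold gap is $2r$, where (1) asks for $rk\sqrt{k^2+2k}$.
- The asymptotically exact worst-case success probability of $k$-means++ on such clusters (Theorem 3).

Section 2 reviews earlier work and fixes notation. Section 3 shows which gaps are too small, and Section 4 shows that all larger gaps suffice. Section 5 introduces the criterion without gaps. Section 6 proves that it implies optimality, and Section 7 proves that it is decidable. Section 8 gives examples. Sections 9 and 10 discuss the results and conclude.

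## 2 Verifiable clusterability in earlier work

Kłopotek's later criteria [3] also need wide gaps. One of them requires every distance between points of different clusters to exceed $\sqrt{2Q}$, where $Q$ is the total cost.

Other optimality certificates come from convex relaxations. Awasthi et al. [4] gave a deterministic condition for tightness of the Peng–Wei semidefinite program. For equally large random samples from unit balls in $\mathbb R^d$, it gives centre separation $2\sqrt2(1+d^{-1/2})$, independently of $k$. Iguchi et al. [5] turned a dual solution of this program into a fast a posteriori test.

Li et al. [6] proved two results that we use for comparison. Let $\Lambda_l$ be the largest eigenvalue of the scatter matrix $\sum_{x\in C_l}(x-\mu_l)(x-\mu_l)^T$ of cluster $C_l$ with mean $\mu_l$. Let $\Delta_{ab}=\|\mu_a-\mu_b\|$. Let $\tau_{ab}$ be the farthest that a point of $C_a$ or $C_b$ projects from its own mean towards the other mean. The partition is optimal if, for all $a\neq b$,
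$$\Delta_{ab}>2\tau_{ab}+\sqrt{(1/n_a+1/n_b)\textstyle\sum_l\Lambda_l}. \tag{2}$$
It can solve the Peng–Wei program only if, for all $a\ne b$ [6, Theorem 3.3],
$$\Delta_{ab}(\Delta_{ab}-2\tau_{ab})\ge(1/n_a+1/n_b)\max_l\Lambda_l. \tag{3}$$
For equal clusters in balls of radius $r$, condition (2) needs a gap of $r\sqrt{2k}$ in the worst case.

For two clusters, De Rosa et al. [7] give a linear programming certificate, and Li and Cao [8] study recovery thresholds in a two-ball model. Meilă and Zhang [9] certify that a clustering is close to the optimum. Levrard [10] analyses $k$-means when the mass near the boundaries of the *optimal* cells grows at most linearly with the distance from them. We borrow this linear growth condition, but impose it on a candidate partition and deduce its optimality.

Arthur and Vassilvitskii [11] introduced $k$-means++. Awasthi et al. [4] showed that it can fail with overwhelming probability at any fixed separation. Theorem 3 locates the transition from failure to success.

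**Notation.** The data are a multiset of $n$ points in $\mathbb R^d$. A partition $\mathcal C=\{C_1,\dots,C_k\}$, $k\ge2$, has nonempty clusters with sizes $n_i$ and centres (means) $\mu_i$. For $x\in C_i$ put $D_x=\|x-\mu_i\|$. Let
$$Q_i=\sum_{x\in C_i}D_x^2,\qquad Q=Q(\mathcal C)=\sum_iQ_i,\qquad r=\max_xD_x,\qquad \Lambda=\max_i\Lambda_i,$$
$$m=\min_in_i,\qquad M=\max_in_i,\qquad \rho=M/m,\qquad \Delta=\min_{i\ne j}\|\mu_i-\mu_j\|.$$
Both of our criteria require $\Delta>0$. The *gap* is $g=\Delta-2r$. For a list $Z$ of centres, $\operatorname{cost}(Z)=\sum_x\operatorname{dist}(x,Z)^2$. We write $y_+=\max(y,0)$ and often use
$$\sum_{x\in C_i}\|x-z\|^2=Q_i+n_i\|z-\mu_i\|^2. \tag{4}$$

A *Lloyd iteration* assigns each point to a nearest centre and moves each centre to the mean of its points. A centre without points stays in place. The *$k$-means++* algorithm picks its first seed uniformly from the data. It picks each further seed with probability proportional to the squared distance from the earlier seeds, and then runs Lloyd iterations to convergence. The *farthest-first traversal* of Gonzalez [12] starts at any point and always picks a point farthest from the earlier seeds.

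## 3 Gaps that are insufficient for $k$-means

Put
$$\omega=\sqrt\rho+\frac1{\sqrt\rho},\qquad \delta^*(\rho)=\max\Big\{2+\omega,\ \sqrt2\big(1+\sqrt{1+\rho}\big)\Big\}.$$
The first term is the larger one up to $\rho\approx3.44$. Each term corresponds to a different way of beating the natural partition.

**Theorem 1.** *Let $\rho\ge1$ be rational and let $\delta<\delta^*(\rho)$. For all sufficiently large $k$, some data set has a non-optimal partition into $k$ clusters with $M/m=\rho$, $r=1$ and $\Delta\ge\delta$.*

*Proof.* We may assume $\delta>2$. Take even $M,m$ with $M/m=\rho$. Call a cluster a *dumbbell* if half of its points lie at each end of a segment of length 2. One value of $k$ is enough, since remote clusters of $m$ coincident points can then be added.

Suppose first that $\delta<2+\omega$. Place an even number $k$ of dumbbells along a line, with centres $\delta$ apart and sizes alternately $M$ and $m$. Then $Q=k(M+m)/2$.

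Now group the facing halves of each two consecutive dumbbells. Each of these $k-1$ groups costs
$$\frac{Mm}{2(M+m)}(\delta-2)^2=\frac{M+m}2\cdot\frac{(\delta-2)^2}{\omega^2}<\frac{M+m}2 .$$
Let the leftmost half form the $k$-th group, and attach the rightmost half to the nearest group. The attachment costs an amount independent of $k$, so the new partition is cheaper for large $k$.

Suppose next that $\sigma=\delta/\sqrt2$ satisfies $\sigma<1+\sqrt{1+\rho}$. The cube with vertices $\{0,2\sigma\}^d$ has $E=d2^{d-1}$ edges, and their midpoints are at least $\sqrt2\sigma=\delta$ apart. At each midpoint place a dumbbell of size $m$ along the edge. Add $E-2^d$ remote dumbbells of size $M$. Then $k=2E-2^d$ and
$$Q=Em\big(1+\rho(1-2/d)\big).$$
Now put a centre at each vertex of the cube and at both ends of each remote dumbbell. These $k$ centres cost at most $Em(\sigma-1)^2$. Since $(\sigma-1)^2<1+\rho$, this is less than $Q$ for large $d$. ∎

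## 4 The gap based criterion

**Definition 1.** A partition is *gap-separated* if $\Delta>\delta^*(\rho)\,r$.

This includes every partition satisfying (1). Indeed, applying (1) to a smallest and a largest cluster gives $\Delta\ge2\sqrt2\,\omega r$, whereas $\delta^*(\rho)\le\frac32\sqrt2\,\omega$.

**Theorem 2.** *(i) A gap-separated partition is the unique global minimum of the $k$-means cost. (ii) In $O(nkd)$ operations one can deterministically find a gap-separated partition into $k$ clusters or establish that none exists.*

The proof uses the facility location dual of Jain and Vazirani [13], applied to exact recovery in [14, 4]. We verify the dual constraint with an inequality from Blichfeldt's work on sphere packing [15].

*Proof.* In Steps 1–4 we assume $r\le1$ and $\Delta\ge\delta:=\delta^*(\rho)$, and prove optimality. Put $\beta=\delta^2/2$. Note that $\delta\ge4$ and $\beta\ge(1+\sqrt{1+\rho})^2>\rho$.

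*Step 1: reduction to one centre.* Let $a_i=M/n_i\in[1,\rho]$ and
$$F(c)=\sum_i\sum_{x\in C_i}\big(a_i+D_x^2-\|x-c\|^2\big)_+ .$$
For any list $Z$ of $k$ centres, $kM+Q-\operatorname{cost}(Z)\le\sum_{z\in Z}F(z)$. It is therefore enough to show that $F(c)\le M$ for every $c$.

Fix $c$ and let $t_i=\|c-\mu_i\|$. The summand of $x\in C_i$ is $(a_i-t_i^2+2y)_+$ with $y=\langle x-\mu_i,c-\mu_i\rangle$. These numbers $y$ lie in $[-t_i,t_i]$ and have mean zero. By convexity, the mean summand is at most the mean of its values at $y=\pm t_i$. Hence $F(c)\le M\sum_iw_i$, where
$$w_i=\max\Big\{0,\ 1-\frac{t_i^2}{a_i},\ \psi_{a_i}(t_i)\Big\},\qquad \psi_a(t)=\frac12+\frac{1-(t-1)^2}{2a}.$$
We must show that $\sum_iw_i\le1$.

*Step 2: Blichfeldt's inequality.* For every probability vector $p$,
$$\sum_ip_it_i^2\ge\sum_{i<j}p_ip_j\|\mu_i-\mu_j\|^2\ge\beta\Big(1-\sum_ip_i^2\Big).$$
With $u_i=1-t_i^2/\beta$, this reads
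$$\sum_ip_iu_i\le\sum_ip_i^2. \tag{5}$$
Taking $p_i$ proportional to $(u_i)_+$, if these are not all zero, gives
$$\sum_i(u_i)_+\le1. \tag{6}$$

*Step 3: if $t_i\ge2$, then $w_i\le(u_i)_+$.* The bound $1-t_i^2/a_i\le u_i$ always holds, because $a_i<\beta$. For $t\ge2$ the function $\psi_a(t)$ is nondecreasing in $a$, so we may replace $a_i$ by any number at least $\rho$.

If $\rho\ge3$, let $T=1+\sqrt{1+\rho}\ge3$. Then
$$\psi_\rho(t)=\frac{(T-t)(T-2+t)}{2T(T-2)}.$$
This is nonpositive for $t\ge T$. For $t<T$, the inequality $\psi_\rho(t)\le1-t^2/T^2$ is equivalent to $t(4-T)\le T(T-2)$, which holds. Since $T^2\le\beta$, the claim follows.

If $\rho\le3$, let $b=\max(2,\rho)$. Then
$$\beta\ge\frac{(2+\omega)^2}2\ge4\omega\ge6+b\ge\frac{2b^2}{b-1}.$$
The third inequality follows from $\omega\ge2$ and $16\omega^2-(6+\rho)^2=16/\rho-(\rho-2)^2>0$. The fourth is equivalent to $(b-2)(3-b)\ge0$. Consequently $1-t^2/\beta-\psi_b(t)\ge\frac12(1-t/b)^2\ge0$.

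*Step 4: one nearby cluster.* If $w_i\le(u_i)_+$ for all $i$, then (6) finishes the argument. Otherwise, after renumbering, $0<t:=t_1<2$ and
$$w_1=\psi_{a_1}(t)\le1-\tfrac12(t-1)^2. \tag{7}$$
All other $t_i$ are at least $\delta-t>2$. Let $J=\{i\ne1:w_i>0\}$ and $q=|J|$. If $q=0$, we are done by (7).

Let $q=1$, say $J=\{2\}$. If $w_2=\psi_{a_2}(t_2)$, the Cauchy–Schwarz inequality gives
$$\frac{(t-1)^2}{a_1}+\frac{(t_2-1)^2}{a_2}\ge\frac{(\delta-2)^2}{a_1+a_2}\ge\frac{\omega^2}{a_1+a_2}\ge\frac1{a_1}+\frac1{a_2}.$$
The last step uses $1/\rho\le a_1/a_2\le\rho$. This says exactly that $w_1+w_2\le1$. If instead $w_2=1-t_2^2/a_2$, then
$$\frac{(t-1)^2}2+\frac{t_2^2}{a_2}\ge\frac{(\delta-1)^2}{2+\rho}\ge\frac{\omega^2}{2+\rho}\ge1,$$
and (7) again gives $w_1+w_2\le1$.

Let $q\ge2$. Apply (5) with $p_1=1-\sigma$ and $p_i=\sigma/q$ for $i\in J$, where $\sigma=t/\sqrt{12}$. Together with Step 3, this gives
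$$\sum_{i\in J}w_i\le\sum_{i\in J}u_i\le\sigma-q(1-\sigma)\Big(1-\frac{t^2}{\beta\sigma}\Big).$$
Since $\beta\ge8$, the last factor is at least $1-\sqrt3\,t/4>0$. Using $q\ge2$, we obtain
$$\sum_{i\in J}w_i\le-2+\sqrt3\,t-\frac{t^2}4\le\frac{(t-1)^2}2 .$$
The last inequality holds because $\frac34t^2-(1+\sqrt3)t+\frac52$ has discriminant $2\sqrt3-\frac72<0$. With (7), this proves optimality.

*Step 5: uniqueness.* Let $\mathcal C$ be gap-separated, and let $\mathcal C'$ be another partition into $k$ clusters. Replace each $x\in C_i$ by $\mu_i+\theta(x-\mu_i)$, and let $f(\theta)=Q(\mathcal C')-Q(\mathcal C)$ on the modified data.

The function $f$ is a polynomial of degree at most two. Its coefficient of $\theta^2$ is the cost of $\mathcal C'$ on the vectors $x-\mu_i$ minus the sum of their squared norms, so $f$ is concave. We have $f(0)>0$, because some cluster of $\mathcal C'$ meets two clusters of $\mathcal C$. By Steps 1–4 and scaling, $f(\theta)\ge0$ for some $\theta>1$. Hence $f(1)>0$, which proves (i).

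*Step 6: decision.* In a gap-separated partition $\Delta>4r$. Distances within a cluster are thus at most $2r$, and distances between clusters exceed $2r$. So farthest-first traversal puts one seed in each cluster, and assignment to the nearest seed recovers the partition. It remains to test Definition 1 on this single candidate. ∎

We now turn to $k$-means++. For rational $\rho\ge1$ and $\gamma>\delta^*(\rho)-2$, consider all partitioned data sets with $k$ clusters, $M/m\le\rho$ and $g\ge\gamma r$. Let $P(k,\rho,\gamma)$ be the infimum, over them, of the probability that one run of $k$-means++ returns the partition.

**Theorem 3.** *Let $\kappa=2\rho/\gamma^2$ and $\xi=\ln\min(k,1/\kappa)$.*

*(i) Always $P(k,\rho,\gamma)\ge\exp(-\kappa k\ln k)$.*

*(ii) Uniformly in the parameters, as $\xi\to\infty$,*
$$-\ln P(k,\rho,\gamma)=\kappa k\,\big(\xi+O(\ln\xi)\big).$$

*In particular, for fixed $\theta>0$ and $k\to\infty$, we have $P\to e^{-\theta}$ if $\gamma^2=2\rho k\ln k/\theta$, and $P=k^{-\theta+o(1)}$ if $\gamma^2=2\rho k/\theta$.*

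The lower estimate follows the seeding calculation of [1]. The use of a simplex as a hard instance comes from [11].

*Proof.* Suppose the seeds so far lie in distinct clusters and $j$ clusters are unseeded. By (4), each seeded cluster has sampling weight at most $2Mr^2$. Each unseeded cluster has weight at least $mg^2$. One seed per cluster gives the correct assignment, as in Step 6, and Lloyd iterations preserve it. Therefore
$$-\ln P\le\sum_{j=1}^{k-1}\ln\Big(1+\frac{\kappa(k-j)}j\Big). \tag{8}$$
Since $\sum_{j<k}(k-j)/j\le k\ln k$, this proves (i).

For the converse, fix $2\le N\le k-1$. Put $m$ coincident points at each of the $N$ vertices of a regular simplex with side $\gamma+2$. Add $k-N$ dumbbells of size $M=\rho m$. Regard the simplex and the dumbbells as $k-N+1$ groups, and let the distances between groups tend to infinity. With probability tending to one, the first $k-N+1$ seeds hit distinct groups.

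After that, each singly seeded dumbbell has weight $2M$, and each unseeded vertex has weight $m(\gamma+2)^2$. If a dumbbell receives a second seed, the simplex gets fewer than $N$ seeds. Lloyd iterations never move a centre between groups, so the run then fails. With $\kappa'=2\rho/(\gamma+2)^2$, we get
$$-\ln P\ge\sum_{j=1}^{N-1}\ln\Big(1+\frac{\kappa'(k-N)}j\Big). \tag{9}$$

For $x>0$ and $N\ge\max(1,x)$,
$$\sum_{j=1}^{N-1}\ln\Big(1+\frac xj\Big)=x\Big(\ln\frac N{\max(1,x)}+O(1)\Big).$$
Indeed, the terms with $j\le x$ sum to $O(x)$, and replacing each remaining term by $x/j$ changes the sum by $O(x)$. Taking $x=\kappa k$ and $N=k$ bounds (8) by $\kappa k(\xi+O(1))$.

In (9) take $N=\lceil k/\xi\rceil$. Since $1/\gamma\le e^{-\xi/2}$, the number $x=\kappa'(k-N)$ equals $\kappa k(1-O(1/\xi))$. Also $N/\max(1,x)\ge e^\xi/\xi$. So (9) is at least $\kappa k(\xi-O(\ln\xi))$. ∎

## 5 Clusters without gaps

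Call $x\in C_i$ a *core point* if $D_x<\Delta/10$, and a *stray* otherwise. For a stray $x\in C_i$, let $D'_x=\min_{j\ne i}\|x-\mu_j\|$. Its *margin* and *weight* are
$$s_x=\min\Big\{1,\frac{D'_x-D_x}\Delta\Big\},\qquad h_x=1+\frac{D_x^2}{\Delta^2}.$$
Let $B_x$ be the closed ball with centre $x$ and radius $D_x+\Delta/3$.

**Definition 2.** A partition is *core-separated* if
$$25\Lambda\le m\Delta^2 \tag{10}$$
and, for every stray $x$ and every $s\in(0,1]$,
$$\sum_{\substack{y\text{ stray},\ s_y\le s\\ B_y\cap B_x\ne\emptyset}}h_y\le\frac{ms}{40}. \tag{11}$$

Condition (10) makes splitting a cluster less profitable than merging two is costly. Condition (11) limits the density of points near the cluster boundaries. It is local, so the total number of strays may grow in proportion to $k$.

We use (11) in the following form, valid for every $c\in\mathbb R^d$:
$$\sum_{x\text{ stray}:\ c\in B_x,\ s_x\le s}h_x\le\frac{ms}{40}\qquad(0\le s\le1). \tag{12}$$
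Since $h_x\ge1$, every stray has $s_x\ge40/m$. In particular, every point is strictly nearest to its own centre. Taking $c=\mu_i$ and $s=1$ shows that each cluster has at most $m/40$ strays.

In the proofs of Theorems 4–6 we scale the data so that $\Delta=1$.

**Theorem 4.** *Let $\mathcal C$ be core-separated, and let $\|z_i-\mu_i\|\le t\Delta$ for all $i$, with $t\le3/10$. One Lloyd iteration from $z_1,\dots,z_k$ reduces this bound to $t\Delta/13$. After $\lceil\log_2n\rceil+1$ iterations the partition is $\mathcal C$, and it no longer changes.*

*Proof.* A core point of $C_i$ is less than $0.4$ from $z_i$ and more than $0.6$ from every other $z_j$. So it is assigned correctly.

Suppose a stray $x\in C_i$ is assigned to $z_j$ with $j\ne i$. Then $\|x-z_j\|\le D_x+t$, so $z_j\in B_x$. Also $\|x-\mu_j\|\le D_x+2t$, so $s_x\le2t$. Moreover,
$$\|x-\mu_j\|\le D_x+0.6\le h_x,\qquad \|x-\mu_i\|\le h_x/2 .$$

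Fix a cluster $l$. By (12) at $c=z_l$ and at $c=\mu_l$, the strays it gains and the strays it loses each have total weight at most $2tm/40$. The vectors $x-\mu_l$ sum to zero over $C_l$, so their sum over the new cluster has norm at most $3tm/40$. The new cluster has at least $39m/40$ points. Its mean is therefore within $t/13$ of $\mu_l$.

After $\lceil\log_2n\rceil$ iterations we have $2t<40/m$, and no stray can be misassigned. ∎

## 6 The global $k$-means minimum for core-separated data

**Theorem 5.** *A core-separated partition is the unique global minimum of the $k$-means cost.*

The proof offsets clusters that have several centres against clusters that have none. This counting is familiar from the analysis of local search [16].

*Proof.* Let $Z$ be any list of $k$ centres. Put $e_x=\operatorname{dist}(x,Z)^2-D_x^2$, so that $\operatorname{cost}(Z)-Q=\sum_xe_x$. Let $t_i=\operatorname{dist}(\mu_i,Z)$, and let $\nu_i$ be the number of centres at distance less than $1/2$ from $\mu_i$. Then $\sum_i\nu_i\le k$.

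Call cluster $i$ *matched* if $\nu_i=1$ and $t_i\le0.3$. In that case denote its nearby centre by $z_i$, and call this centre matched too. Put $\tau_i=t_i$ for matched clusters and $\tau_i=0$ for the others.

In a matched cluster, each core point is less than $0.4$ from $z_i$ and more than $0.4$ from every other centre. By (4),
$$\sum_{x\in C_i}e_x=n_it_i^2-\sum_{x\in C_i\text{ stray}}G_x,\qquad G_x:=\|x-z_i\|^2-\operatorname{dist}(x,Z)^2 .$$
In an unmatched cluster,
$$\sum_{x\in C_i}e_x\ge\sum_{x\in C_i\text{ core}}e_x-\sum_{x\in C_i\text{ stray}}G_x,\qquad G_x:=(-e_x)_+ .$$

*The strays.* Consider a stray $x\in C_i$ with $G_x>0$, and let $z$ be a centre nearest to it. In both cases
$$G_x\le(D_x+\tau_i)^2-\|x-z\|^2,$$
and hence $z\in B_x$.

If $z$ is unmatched, we use $G_x\le(D_x+0.3)^2\le1.09h_x$. By (12), the strays served by one unmatched centre have total gain at most $1.09m/40<0.028m$.

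If $z=z_j$ is matched, then $j\ne i$. Put $t=\max(\tau_i,t_j)$. Then $\|x-z_j\|\ge D'_x-t$, so $G_x>0$ forces $s_x<2t$. As $D'_x\ge D_x$,
$$G_x\le(D_x+t)^2-(D_x-t)_+^2\le4t\max(D_x,t)\le2th_x .$$
Charge $x$ to a cluster $l\in\{i,j\}$ with $\tau_l=t$. This cluster is matched, because $t>0$. Every stray charged to $l$ has $s_x\le2t_l$, and its ball contains $\mu_l$ or $z_l$. By (12), the total gain charged to $l$ is at most
$$2\cdot2t_l\cdot\frac{2t_lm}{40}=\frac{mt_l^2}5 .$$

*The cores of unmatched clusters.* If $t_i\ge0.3$, each core point of $C_i$ has
$$e_x\ge(t_i-D_x)^2-D_x^2\ge t_i(t_i-0.2).$$
There are at least $39m/40$ such points. So the core contributes at least $0.146m$ if $\nu_i=0$, and at least $0.029m$ if $\nu_i=1$.

Now let $\nu_i\ge2$. A centre at distance at least $1/2$ from $\mu_i$ cannot make $e_x$ negative for a core point of $C_i$. A centre at $\mu_i$ saves nothing. A centre at $\mu_i+v$, $v\ne0$, saves at most
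$$\sum_{x\in C_i}\big(2\langle x-\mu_i,v\rangle-\|v\|^2\big)_+\le\sum_{x\in C_i}\frac{\langle x-\mu_i,v\rangle^2}{\|v\|^2}\le\Lambda\le0.04m .$$
So the core contributes at least $-0.04m\nu_i$.

*The total.* Let $k_0,k_1,k_2$ count the unmatched clusters with $\nu_i=0$, $\nu_i=1$ and $\nu_i\ge2$, respectively. From $\sum_i\nu_i\le k$ we get $k_2\le k_0$ and $\sum_{\nu_i\ge2}\nu_i\le2k_0$. There are $k_0+k_1+k_2\le2k_0+k_1$ unmatched centres. Adding the estimates gives
$$\operatorname{cost}(Z)-Q\ge\frac45\sum_{i\text{ matched}}n_it_i^2+(0.146-0.08-0.056)\,mk_0+(0.029-0.028)\,mk_1 .$$
The right side is positive unless every cluster is matched with $t_i=0$, that is, unless $Z$ consists of $\mu_1,\dots,\mu_k$. For these centres, $\mathcal C$ is the only nearest-centre partition. ∎

## 7 Deciding core based clusterability

The next theorem is the counterpart, without gaps, of the decidability theorems of [1]. We count arithmetic operations, comparisons and square roots.

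**Theorem 6.** *(i) Given only the data and $k$, a deterministic algorithm using $O(n^2kd\log^2n)$ operations either returns a core-separated partition into $k$ clusters or correctly reports that none exists.*

*(ii) If $\mathcal C$ is core-separated, one run of $k$-means++ returns it with probability at least*
$$1-(166+5\ln k)\frac{Q}{m\Delta^2}.$$

Part (i) discards points with distant nearest neighbours, a standard way of handling outliers (see, for example, [17]). Part (ii) tracks whether the seeds fall in cores, as do Ostrovsky et al. [18] and Kłopotek [1].

*Proof of (i).* Let $R_q(x)$ be the radius of the smallest closed ball around $x$ that contains at least $q$ data points. The algorithm is as follows.

1. For each power of two $q\le n$, form all sublevel sets of $R_q$ on the data. There are at most $n$ nonempty ones.
2. On each such set with at least $k$ points, choose $k$ seeds by farthest-first traversal. From these seeds, run $\lceil\log_2n\rceil+1$ Lloyd iterations on the whole data set.
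3. Among the resulting partitions with $k$ nonempty clusters, take a cheapest one. Return it if it satisfies Definition 2. Otherwise, or if there is no candidate, report that no such partition exists.

Steps 1 and 2 take $O(n^2kd\log^2n)$ operations. To test (11), reject if some margin is nonpositive, and otherwise sort the margins and check only these values of $s$. To test (10), use symmetric elimination to check that $\frac{m\Delta^2}{25}I-S_i$ is positive semidefinite. Here $S_i$ is the smaller of the scatter matrix and the Gram matrix of the centred cluster. Both tests take $O(n^2d)$ operations.

Suppose a core-separated partition $\mathcal C$ exists. By Theorem 5, it is enough to show that $\mathcal C$ occurs in step 2.

Let $q$ be the largest power of two not exceeding the smallest core size. Then $q>39m/80>m/40$. Consider the sublevel set $Y=\{x:R_q(x)<0.2\}$. It contains every core point. Conversely, let $y\in Y$. At least $q$ points lie at distance less than $0.2$ from $y$, and by (12) at most $m/40$ of them are strays. So one of them is a core point, and $y$ is less than $0.3$ from some $\mu_i$. Say that $y$ is *near* $\mu_i$.

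Suppose fewer than $k$ seeds have been chosen from $Y$, near distinct centres. A point near one of these centres is less than $0.6$ from a seed. A core point of any other cluster is more than $1-0.1-0.3=0.6$ from all seeds. So the next seed is near a new centre. By induction, each $\mu_i$ gets a seed within distance $0.3$, and Theorem 4 gives $\mathcal C$.

*Proof of (ii).* Call a sequence of seeds *clean* if its seeds lie in distinct cores. By Theorem 4, a clean sequence of length $k$ leads to $\mathcal C$.

Condition on a nonempty clean sequence that misses $C_i$, and let $d_i>0.9$ be its distance from $\mu_i$. Core points of $C_i$ are at distance between $\frac89d_i$ and $\frac{10}9d_i$ from the seeds. A stray $x\in C_i$ is at distance at most $d_i+D_x\le\frac{100}9d_iD_x$. The core has at least $39n_i/40$ points. Two estimates follow:

- The probability of next picking a stray of $C_i$ is at most $161Q_i/n_i$ times the probability of picking a core point of $C_i$.
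- Given that a core point $x$ of $C_i$ is picked, the mean of $D_x^2$ is at most $2Q_i/n_i$.

Both also hold for the uniformly chosen first seed.

A clean sequence enters the core of $C_i$ at most once. Summing the first estimate over all steps and clusters, the probability that the sequence first becomes unclean at a stray of an unseeded cluster is at most $161Q/m$.

It can otherwise become unclean only by hitting a seeded cluster. Consider the step at which $j$ clusters remain unseeded. By (4) and the second estimate, the sampling weight of the seeded clusters, restricted to clean sequences, has expectation at most $3Q$. The unseeded cores have weight at least $j\cdot\frac{39}{40}m\cdot0.8^2>0.6jm$. So this failure has probability at most $5Q/(jm)$. Summing over $j<k$ gives at most $5(1+\ln k)Q/m$. ∎

## 8 Examples

**Data with no gap and no semidefinite certificate.** Let $L\ge601$ be odd and let $m=100L$. Take two clusters of size $m$ on the line, with centres 0 and 1. Each has one point at each offset $\pm j/L$, $1\le j\le(L-1)/2$, and all its other points at its centre. The occupied positions form a uniform grid that runs across the boundary without a break.

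Every stray has weight at most $5/4$. Between the centres, the margins within a cluster are distinct odd multiples of $1/L$. The other strays have margin 1. So at most $2Ls$ strays have margin at most $s$, and (11) holds. Also $\Lambda=(L^2-1)/(12L)$, so (10) holds. Theorem 6 thus finds this optimum and certifies it.

Here condition (3) reads $1/L\ge(L^2-1)/(600L^2)$, which is false. Hence no dual solution of the Peng–Wei program certifies this optimum. This applies in particular to the certificates of [4, 5, 6].

**Condition (10) is tight up to a constant.** Take two clusters of $m$ coincident points at distance $\Delta$, and a remote dumbbell of size $M\ge m$ scaled to radius $\Delta/20$. There are no strays. Merging the first two clusters costs $m\Delta^2/2$, and splitting the third saves $\Lambda$. So 25 cannot be replaced by any number below 2.

**Condition (11) is tight up to a constant, at arbitrarily small margins.** Take two clusters of size $m$ on the line, with centres 0 and 1. Let $1\le u\le2m/25$ be an integer and let $s=u/(2m)$. Give the first cluster $u$ points at each of $\pm(1-s)/2$, and put all other points at their centres. Then (10) holds, and (11) holds with $1/40$ replaced by $5/2$. Yet moving the $u$ inner points to the second cluster changes the cost by
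$$\frac u4\left(\frac{(1+s)^2}{1+2s}-\frac{(1-s)^2}{1-2s}\right)<0 .$$

## 9 Discussion

Ben-David [2] asks that a clusterability notion admit efficient clustering, be efficiently testable, suit a popular algorithm, and hold for realistic data.

Theorems 2 and 6 meet the first two requirements with no probability of error. The negative answer in [1] is probabilistic, and it assumes that clusterable data are a priori rarer than other data.

Theorems 3 and 6(ii) address the third. For comparison, consider the core setting of [1] with equal clusters. The cores have radius $r_0$ and carry all but a fixed share $\mathfrak p$ of each cluster's cost, and the enclosing balls have a common radius and are at least $2r_0$ apart. There [1] requires $\Delta$ of order $k^2r_0$ and prescribes on the order of $(1-\mathfrak p)^{-(k-1)}$ runs.

If $\Delta>10r_0$, all strays lie outside these cores, with $s_x\ge2r_0/\Delta$ and $h_x\le101D_x^2/\Delta^2$. Since $Q_i\le mr_0^2/(1-\mathfrak p)$, Definition 2 holds once $\Delta\ge Cr_0(1+\mathfrak pk)/(1-\mathfrak p)$, for an absolute constant $C$. At the separation of [1], a single run of $k$-means++ then fails with probability $O(k^{-3}\ln k)$.

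On the fourth requirement, empty space between the clusters is no longer needed, but we have not tested the criterion on real data. Most points must still lie within $\Delta/10$ of their centre. Condition (2) can hold for high-dimensional clusters whose radius exceeds $\Delta$, and Definition 2 does not cover those.

## 10 Conclusions

Global optimality for $k$-means can be certified without gaps between the clusters, and the existence of a partition meeting our criterion can be decided exactly in polynomial time. For clusters in balls of a common radius, optimality and discovery by $k$-means++ occur at different scales. Optimality needs only the gap $(\delta^*(\rho)-2)r$, whatever the number of clusters. Reliable discovery in one run needs a gap of order $r\sqrt{\rho k\ln k}$.

Three problems remain open: the exact threshold for fixed $k$ or for unequal radii, the best constants in Definition 2, and a decidable gap-free criterion that also covers the high-dimensional range of (2).

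## References

1. M. A. Kłopotek. An aposteriorical clusterability criterion for $k$-means++ and simplicity of clustering. arXiv:1704.07139.
2. S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437.
3. M. A. Kłopotek. High-dimensional wide gap $k$-means versus clustering axioms. arXiv:2211.17036.
4. P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, R. Ward. Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045.
5. T. Iguchi, D. G. Mixon, J. Peterson, S. Villar. Probably certifiably correct $k$-means clustering. arXiv:1509.07983.
6. X. Li, Y. Li, S. Ling, T. Strohmer, K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. arXiv:1710.06008.
7. A. De Rosa, A. Khajavirad, Y. Wang. On the power of linear programming for K-means clustering. arXiv:2402.01061.
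8. R. Li, J. Cao. The condition-number principle for prototype clustering. arXiv:2604.07744.
9. M. Meilă, H. Zhang. Distribution free optimality intervals for clustering. arXiv:2107.14442.
10. C. Levrard. Quantization/clustering: when and why does $k$-means work? arXiv:1801.03742.
11. D. Arthur, S. Vassilvitskii. $k$-means++: the advantages of careful seeding. *Proc. SODA*, 2007.
12. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
13. K. Jain, V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48, 2001.
14. A. Nellore, R. Ward. Recovery guarantees for exemplar-based clustering. *Inform. and Comput.* 245, 2015.
15. H. F. Blichfeldt. The minimum value of quadratic forms, and the closest packing of spheres. *Math. Ann.* 101, 1929.
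16. T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, A. Y. Wu. A local search approximation algorithm for $k$-means clustering. *Comput. Geom.* 28, 2004.
17. T. Jiang, Y. Zhou. Simple KNN-based outlier detection achieves robust clustering. arXiv:2605.07130.
18. R. Ostrovsky, Y. Rabani, L. J. Schulman, C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. *J. ACM* 59, 2012.
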